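# Minimax Efficiency and Optimal Tuning of High-Order Causal Jacobi Derivative Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal Jacobi estimators recover the $n$th derivative of a noisy signal from a sliding window. We compare their worst-case error with the least error of all causal estimators having the same delay. The signal has a bounded $N$th derivative, the noise is bounded in $L^p$ with $2\le p\le\infty$, the order $n\ge1$ is fixed, and $N\to\infty$. Take fixed weight exponents $\alpha,\beta>1/p-1$, the truncation order $q=N-n-1$ and the best window. Without delay, the ratio of the two errors stays bounded if and only if $\beta<2/p-1/2$. With the usual delay at a Jacobi root, it stays bounded if and only if $\beta<2/p+1/2$. We find its limit in both cases. For delay-free estimators we then optimize all the parameters, which may depend on $N$. The best ratio converges to a constant that is at least $(1.0462\ldots)^{n+1/p}$, with equality for $p=2$. It is reached only if $q/N\to1.0443\ldots$

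## 1 Introduction

Differentiation by integration goes back to Lanczos [8]. Its causal form, due to Mboup, Join and Fliess [12], expands the signal in Jacobi polynomials on a sliding window and differentiates the truncated series. The estimator has five parameters: the exponents $\alpha,\beta$ of the weight, the truncation order $q$, the window length $h$ and the relative delay $t$. It is shown in [12] that one order of accuracy is gained when $t$ is a root of the first omitted polynomial.

Liu, Gibaru and Perruquetti [10] admitted all real $\alpha,\beta>-1$. In [9] they proved that the error is $\mathcal O(\delta^{(q+1)/(n+q+1)})$ for a noise bounded by $\delta$. This rate holds for all $\alpha,\beta,t$, and also for finite differences. It therefore does not say which parameters to use, or whether another method would do much better. In [9] the parameters are chosen from numerical values of an upper bound. Later tuning rules are surveyed in [14].

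The least error of all causal estimators is a Landau–Kolmogorov constant of the half-line. For bounded noise it was estimated in [11, 18] and characterized by splines in [15]; see also [2, 17]. Optimal nonlinear differentiators are studied in [16]. In white noise, the efficiency of polynomial fits at a boundary is known under a pointwise Taylor condition [3], and the best linear estimator of a boundary value is known for a bounded second derivative [6]. We know of no comparison between Jacobi estimators and the optimum that is uniform in the order.

We make this comparison for signals with a bounded $N$th derivative and noise in $L^p$, $2\le p\le\infty$, with $n\geq 1$ fixed and $N\to\infty$. We call the ratio of the two worst-case errors the *loss*. Theorem 1 gives its exact order for fixed $\alpha,\beta>1/p-1$, $q=\mathcal O(N)$ and $t=\mathcal O(N^{-2})$, together with a limit formula. For bounded noise it also shows that larger $t$ gives an unbounded loss. In the setting of [9], where $p=\infty$ and $q=N-n-1$, the loss has the following order.

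| | bounded | $\log N$ | power of $N$ |
|---|---|---|---|
| no delay | $\beta<-\frac12$ | $\beta=-\frac12$ | $N^{\beta+1/2}$ if $\beta>-\frac12$ |
| delay at the smallest root | $\beta<\frac12$ | $\beta=\frac12$ | $N^{\beta-1/2}$ if $\beta>\frac12$ |

Thus a bounded loss needs either the negative exponents of [9, 10] or a delay close to a root, as in [12].

Theorem 2 treats the tuning of delay-free estimators as $N\to\infty$, with no restriction on the other four parameters. No tuning is asymptotically minimax. For $p=2$ and $n=1$ the best one loses about $7\%$. For every $n$ and $p$, the best truncation order exceeds the smoothness by about $4.4\%$. These results are asymptotic, and they do not identify the best parameters for a given small $N$.

Two ingredients have classical precursors. For $n=0$ and $p=\infty$, the noise gain is the Lebesgue function of a Jacobi series. Its threshold $-1/2$ and its dips at the roots are known [19, Ch. IX], [1]. The scale $N/\pi$ of our benchmark appears in Kalyabin's formula [7] for the problem of Gabushin [5], in which both norms are $L^2$.

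Section 2 computes the benchmark. Section 3 estimates the bias and the noise gain of Jacobi estimators and proves the two theorems. Section 4 evaluates the constants.

## 2 The Least Error of Causal Estimators

Fix $n\ge1$ and $2\le p\le\infty$, and let $p'$ be the conjugate exponent. For $N>n$ put
$$\nu=n+\frac1p,\qquad \gamma=\frac{\nu}{N+1/p},\qquad \lambda=\frac4{\sin\frac{\pi}{2N+2}}\sim\frac{8N}\pi .$$
The positive constants $c,C$ do not depend on $N$, and $(x)_k=x(x+1)\cdots(x+k-1)$.

We observe $f^\delta=f+\varpi$ on $]-\infty,x]$, where $f^{(N-1)}$ is Lipschitz, $|f^{(N)}|\le M$ and $\|\varpi\|_p\le\delta$. A causal estimator with delay $d\ge0$ is any map, linear or not, from these data to an estimate of $f^{(n)}(x-d)$. Measuring time in units of $(\delta/M)^{1/(N+1/p)}$, we may assume $M=\delta=1$. By the basic theorem of optimal recovery [13], the least worst-case error is
$$\mathcal E_N(d)=\sup\{|F^{(n)}(d)|:\ \|F\|_{L^p(\mathbb R_+)}\le1,\ \|F^{(N)}\|_{L^\infty(\mathbb R_+)}\le1\}.$$
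We call such functions $F$ admissible. Translating and dilating them gives
$$\mathcal E_N(ad)\le\mathcal E_N(d)\le a^\nu\mathcal E_N(ad)\qquad(a\ge1).\tag{1}$$

Let $j_\beta(z)=z^{-\beta/2}J_\beta(\sqrt z)$, so that $j_\beta'=-\frac12j_{\beta+1}$. Let $\mathcal B_p$ consist of the continuous $\Phi\in L^p(\mathbb R_+)$ such that the radial function $\Phi(|\cdot|^2)$ on $\mathbb R^2$ has its spectrum in the closed unit disc. These functions are entire. Put
$$\Lambda_p(\xi)=\sup\{|\Phi^{(n)}(\xi)|:\ \Phi\in\mathcal B_p,\ \|\Phi\|_p\le1\}.$$
For integrable $\Phi$, the Fourier transform of $\Phi(|\cdot|^2)$ at radius $\sqrt\rho$ is $\pi\int_0^\infty\Phi(z)j_0(\rho z)\,dz$.

Fix an average $\chi$ of the functions $j_0(\rho\,\cdot)$ against a smooth probability density with compact support in $]0,1[$. Then $\chi\in\mathcal B_p$ decreases rapidly, $\chi(0)=1$, and $|\chi^{(j)}|\le4^{-j}/j!$ on $\mathbb R_+$. The functions $z^n\chi(\eta z)$ with small $\eta>0$ show that $\Lambda_p(\xi)>0$. Multiplying by $\chi(\eta z)$ and dilating slightly, we see that in the definition of $\Lambda_p$ it suffices to take
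$$\Phi(z)=\int_0^{\rho_0}\psi(\rho)j_0(\rho z)\,d\rho,\qquad\rho_0<1,\quad\psi\text{ continuous}.\tag{2}$$

**Lemma 1.**
*(i) If $F$ is admissible and $k<N$, then $\|F^{(k)}\|_\infty\le C_kN^{k+1/p}$.*

*(ii) If $p=\infty$, then $\mathcal E_N(d)\le C(1+N/d)^{n/2}$.*

*(iii) Let $\|F\|_\infty,\|F^{(N)}\|_\infty\le A$ on $\mathbb R_+$ and $G(u)=\chi(\eta\lambda u)F(u)$. Then $\|G^{(N)}\|_\infty\le A\mu^N$, where $\mu=\exp(3(2\eta)^{1/3})$.*

*Proof.* Let $I\subset\mathbb R_+$ be an interval of length $N/3$, and let $P$ be the Taylor polynomial of $F$ of degree $N-1$ at a point $u\in I$. Then $|F-P|\le(e/3)^N$ on $I$, so $\|P\|_{L^p(I)}\le C$. The inequalities of Nikolskii and Markov give $|P^{(k)}(u)|\le C_k(N^2/|I|)^{k+1/p}$, which is (i).

For (ii), take $u=d$. Let $I=[0,N/3]$ if $d\le N/6$, and centre $I$ at $d$ otherwise. Apply Bernstein's inequality $|P^{(n)}(u)|\le C_nN^n((u-a)(b-u))^{-n/2}\max_I|P|$, where $I=[a,b]$.

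For (iii), Matorin's inequality [11] states that on $\mathbb R_+$
$$\|F^{(k)}\|_\infty\le T_N^{(k)}(1)\,(2^{N-1}N!)^{-k/N}\,\|F\|_\infty^{1-k/N}\|F^{(N)}\|_\infty^{k/N},$$
where $T_N$ is the Chebyshev polynomial. The roots of $T_N^{(N-j)}$ lie symmetrically in $]-1,1[$, so $T_N^{(N-j)}(1)\le2^{N-1}N!/j!$. Hence $\|F^{(N-j)}\|_\infty\le A(2N)^j/j!$. Since $\lambda\le4N$, the Leibniz formula gives
$$\|G^{(N)}\|_\infty\le A\sum_j(2\eta N^3)^j/j!^3\le A\mu^N.\qquad\square$$

**Lemma 2.** *For large $N$ there is a real sum $y$ of decaying exponentials such that $y^{(k)}(0)=0$ for $k<N$ and $\|y\|_1\le CN^2$, and such that $H=y^{(N)}$ satisfies, on $\mathbb R_+$,*
$$\|H\|_\infty+\|H^{(N)}\|_\infty\le CN^5,\qquad|H(z/\lambda)-j_0(z)|\le C(1+z)^6/N.\tag{3}$$
*Moreover $H(z/\lambda)\to j_0(z)$ locally uniformly in $\mathbb C$.*

*Proof.* Let $L=N+1$, and let $W$ be the monic Butterworth polynomial with roots $s_j=e^{i\pi(2j+L-1)/(2L)}$, $1\le j\le L$. Then
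$$|W(i\omega)|^2=1+\omega^{2L},\qquad\operatorname{Re}s_j\le-1/L,\qquad\sum s_j=-\lambda/4,\qquad s_j^{2L}=(-1)^N.$$
Let $y$ have Laplace transform $1/W$. It vanishes to order $N$ at $0$, and $H$ has transform $s^N/W(s)$.

Comparing factors gives $|W(i\omega-L^{-2})|\ge(1-1/L)^L|W(i\omega)|$. Inversion on this line yields $|y(u)|\le Ce^{-u/L^2}$. Since $H^{(N+2)}=\pm y$, two integrations from infinity give $\|H^{(N)}\|_\infty\le CN^4$. By Plancherel's formula $\|H\|_2\le1$, so Lemma 1(i) with $p=2$ gives $\|H\|_\infty\le CN^5$.

For $|s|\ge2$ we have $s^L/W(s)=\exp(-\lambda/(4s)+\mathcal O(N|s|^{-2}))$. On circles of radius at least $2$,
$$H(z/\lambda)=\frac1{2\pi i}\oint e^{sz/\lambda}\frac{s^L}{W(s)}\frac{ds}s,\qquad j_0(z)=\frac1{2\pi i}\oint e^{sz/\lambda-\lambda/(4s)}\frac{ds}s.$$
The circle $|s|=\lambda$ gives the convergence in $\mathbb C$. For $0\le z\le N$, take $|s|=\lambda/(2\sqrt{1+z})$. The last exponential has modulus at most $\sqrt e$ there, so the difference is $\mathcal O((1+z)/N)$. For $z\ge N$, use the bound on $\|H\|_\infty$. $\square$

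**Proposition 1.** *If $N\to\infty$ and $\lambda d\to\xi<\infty$, then $\mathcal E_N(d)\sim\lambda^\nu\Lambda_p(\xi)$, and $\Lambda_p(\xi)$ is finite.*

*Proof.* Let $F_N$ be admissible. By Lemma 1(i), each derivative of $\lambda^{-1/p}F_N(z/\lambda)$ is uniformly bounded. Along a subsequence, these functions converge locally with all derivatives to a bounded $\Phi$ with $\|\Phi\|_p\le1$. Put $G(u)=\chi(\eta\lambda u)F_N(u)$. By $N$ integrations by parts and Lemma 1(iii),
$$\Big|\int_0^\infty G(u)H(\rho u)\,du\Big|\le\rho^{-N-1}\|G^{(N)}\|_\infty\|y\|_1\le CN^3(\mu/\rho)^N\qquad(\rho>\mu).$$
Multiply by $\lambda^{1-1/p}$ and use (3). This gives $\int_0^\infty\chi(\eta z)\Phi(z)j_0(\rho z)\,dz=0$ for $\rho>\mu$. Letting $\eta\to0$ shows that $\Phi\in\mathcal B_p$. Hence $\limsup\lambda^{-\nu}\mathcal E_N(d)\le\Lambda_p(\xi)$.

Conversely, let $\Phi\ne0$ be as in (2), with $\|\Phi\|_p\le1$, and put
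$$G(u)=\chi(\eta\lambda u)\int_0^{\rho_0}\psi(\rho)H(\rho u)\,d\rho.$$
By Lemma 2, $G(z/\lambda)\to\Psi(z):=\chi(\eta z)\Phi(z)$ in $L^p$, and locally with all derivatives. Normalize $G(u/\mu^2)$ in $L^p$. By Lemma 1(iii), the $N$th derivative of the result is $\mathcal O(N^6\mu^{-N})$, so it is admissible for large $N$. Therefore
$$\liminf\lambda^{-\nu}\mathcal E_N(d)\ge\mu^{-2\nu}|\Psi^{(n)}(\xi/\mu^2)|.$$
Let $\eta\to0$ and take the supremum over $\Phi$. Finiteness follows from Lemma 1(i). $\square$

## 3 Efficiency of the Causal Jacobi Estimators

Let $P_k^{(\alpha,\beta)}$ be the Jacobi polynomials on $[0,1]$ for the weight $w_{\alpha,\beta}(u)=(1-u)^\alpha u^\beta$, and let $\varphi_k$ be the orthonormal ones. Put
$$m=n+q+1,\qquad m'=m+\alpha+\beta+1.$$
The estimator of $f^{(n)}(x-th)$ studied in [9] is
$$\frac1{(-h)^n}\int_0^1Q(u)f^\delta(x-hu)\,du,\qquad Q(u)=w_{\alpha,\beta}(u)\sum_{k<m}\varphi_k^{(n)}(t)\varphi_k(u).$$
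By [9, Lemma 1], $\int QF$ is also the value at $t$ of the expansion of $F^{(n)}$ for the weight $w_{\alpha+n,\beta+n}$, truncated at degree $q$. The exact worst-case error is $\mathcal J(h)=Bh^{N-n}+Eh^{-\nu}$, where
$$B=\sup_{\|F^{(N)}\|_\infty\le1}\Big|F^{(n)}(t)-\int_0^1QF\Big|,\qquad E=\|Q\|_{p'}.$$
Allowing complex $F$ does not change $B$.

If $m<N$, then $B$ is finite only when $\varphi_k^{(n)}(t)=0$ for $m\le k<N$. In that case raising $m$ to $N$ does not change $Q$. We therefore assume $m\ge N$.

**Definition 1.** *The loss of a Jacobi estimator is $\mathcal L_N=\inf_{h>0}\mathcal J(h)/\mathcal E_N(th)$.*

The loss is at least $1$ and does not depend on $M$ or $\delta$. The error is least at
$$h^*=\Big(\frac{\nu E}{(N-n)B}\Big)^{1/(N+1/p)},\qquad\text{where}\qquad\mathcal J(h^*)=\frac{E\,(h^*)^{-\nu}}{1-\gamma}\ge B^\gamma E^{1-\gamma}.\tag{4}$$
This window nearly minimizes the ratio too. Indeed, applying (1) separately to $h>h^*$ and to $h<h^*$ gives
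$$(1-\gamma)\frac{\mathcal J(h^*)}{\mathcal E_N(th^*)}\le\mathcal L_N\le\frac{\mathcal J(h^*)}{\mathcal E_N(th^*)}.\tag{5}$$

For $\kappa\ge1$ and $a\ge-1/2$, define
$$g(\kappa)=\exp\Big(\frac12\int_0^1\log(\kappa^2-x^2)\,dx\Big),\qquad r(\kappa)=\frac{\pi\kappa^2}{4g(\kappa)},$$
$$\Theta(\kappa,a)=4\kappa(\kappa+a)\exp\Big(\frac12\int_0^1\log\frac{x}{(\kappa-x)(\kappa+a+x)(1+a+x)}\,dx\Big).$$
Then $\Theta(\kappa,0)=8r(\kappa)/\pi$, and $\partial_a\log\Theta$ is bounded. We have $(\log r)'=2/\kappa-\operatorname{artanh}(1/\kappa)$, and $\kappa\operatorname{artanh}(1/\kappa)$ decreases from $\infty$ to $1$. So $r$ has a unique minimum $r_*=r(\kappa_*)$, given by
$$\kappa_*\tanh\frac2{\kappa_*}=1,\qquad\kappa_*=1.0443\ldots,\qquad r_*=\frac{\pi\kappa_*^2}{4e\sqrt{\kappa_*^2-1}}=1.0462\ldots$$

We shall bound $B$ from below by testing on the chirps $u^{N+i\tau}$. The next lemma selects $\tau$.

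**Lemma 3.** *There is an absolute constant $C$ with the following property. For all $m\ge N\ge2$ and $\alpha,\beta>-1$, some $\tau\in[1,2m]$ satisfies*
$$T:=\frac{|(i\tau)_{m-N}\,\Gamma(N+i\tau)|\,\Gamma(m')}{m!\,|\Gamma(N+m'+i\tau)|}\ge m^{-C}\Big(\frac{N\Theta}{4mm'}\Big)^N,\qquad\Theta=\Theta\Big(\frac mN,\frac{m'-m}N\Big).$$

*Proof.* If $m=N$, take $\tau=1$. Then $T\ge c/(N(m')_N)$, while the $N$th power on the right equals $\exp(-\int_0^N\log(m'+x)\,dx)\le1/(m')_N$.

Otherwise put $l=m-N$, $v=m'-l$ and $\tau^2=Nl(N+m')/v$. Then $1\le\tau\le2m$, and direct calculation gives
$$\arctan\frac l\tau+\arctan\frac N\tau=\arctan\frac{N+m'}\tau,$$
$$l^2+\tau^2=\frac{lm(v+N)}v,\quad N^2+\tau^2=\frac{Nmm'}v,\quad(N+m')^2+\tau^2=\frac{(N+m')(v+N)m'}v.$$
Apply Stirling's formula in the form
$$\log|\Gamma(x+i\tau)|=(x-\tfrac12)\log|x+i\tau|-x+\tau\arctan\frac x\tau-\frac{\pi\tau}2+\mathcal O(1)\qquad(x\ge0).$$
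The arctangents cancel, and so do the terms $\pi\tau/2$. The terms coming from the summand $-\frac12$ contribute $\mathcal O(\log m)$, because $1\le|N+m'+i\tau|/m'\le C$. With $\phi(x)=x\log x$, we get
$$2\log T=\phi(N)+\phi(l)-\phi(m)+\phi(m')-\phi(m'+N)+\phi(v)-\phi(v+N)+2N+\mathcal O(\log m).$$
The main term equals
$$\int_0^N\log\frac{x}{(m-x)(m'+x)(v+x)}\,dx=2N\log\frac{N\Theta}{4mm'}.\qquad\square$$

**Lemma 4.** *Fix $\alpha,\beta>-1$. For large $N$, uniformly in $m\ge N$ and $t\in[0,1]$,*
$$m^{-C}\le B\,\big(2Ng(m/N)\big)^N\le m^C.$$

*Proof.* Let $\|F^{(N)}\|_\infty\le1$, let $k\ge N$, and put $A_k=(k-N+1)_N(k+\alpha+\beta+1)_N$. By the Rodrigues formula and $N$ integrations by parts, the coefficient of $F$ on $\varphi_k$ is $A_k^{-1/2}$ times an orthonormal coefficient of $F^{(N)}$ for the weight $w_{\alpha+N,\beta+N}$. By the Cauchy–Schwarz inequality, it is at most $C2^{-N}A_k^{-1/2}$.

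We have $A_k/A_m\ge(k/m)^N$ for $k\ge m$, and $\|\varphi_k^{(j)}\|_\infty\le k^C$ for $j\le n$. So the series of $F$ can be differentiated $n$ times, and summing its tail gives $B\le m^C2^{-N}A_m^{-1/2}$. The upper bound follows from $\log A_m=\int_0^N\log(m^2-x^2)\,dx+\mathcal O(\log m)$.

For the lower bound, take $\tau$ from Lemma 3, put $s=N+i\tau$ and $X(u)=u^{s-n}/(1+i\tau)_{N-n}$, and let $F^{(n)}(u)=(u-t)X(u)$. Then $F^{(n)}(t)=0$ and $|F^{(N)}|\le N$ on $[0,1]$. Let $\pi_k$ be the orthonormal polynomials for $w_{\alpha+n,\beta+n}$, and let $x_k$ be the coefficients of $X$. The Christoffel–Darboux formula gives
$$\int_0^1QF=a_q\big(\pi_q(t)x_{q+1}-\pi_{q+1}(t)x_q\big),\qquad a_q\to\tfrac14.$$
By the Rodrigues formula,
$$x_k=\frac{(s-n-k+1)_k}{(1+i\tau)_{N-n}\,k!\,\|P_k^{(\alpha+n,\beta+n)}\|}\cdot\frac{\Gamma(s+\beta+1)\Gamma(\alpha+n+k+1)}{\Gamma(s+\alpha+\beta+n+k+2)},$$
where the norm is the weighted $L^2$ norm. Hence $|x_{q+1}|\ge m^{-C}T$.

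The quotient $x_{q+1}/x_q$ is $(s-m+1)/(s+m')$ times a real number tending to $1$. Its modulus is at most $2$ and its imaginary part is at least $c/m$. Since $\pi_q(t)$ and $\pi_{q+1}(t)$ are real,
$$\Big|\int_0^1QF\Big|\ge\frac cm\,|x_{q+1}|\,\big(|\pi_q(t)|+|\pi_{q+1}(t)|\big).$$
The last factor is at least $m^{-C}$, because $a_q(\pi_{q+1}'\pi_q-\pi_q'\pi_{q+1})\ge\pi_0^2$ and both derivatives are at most $m^C$. Finally, for fixed $\alpha,\beta$, Lemma 3 gives $T\ge m^{-C}(2Ng(m/N))^{-N}$. $\square$

We turn to the noise gain. Put
$$\sigma=\beta+\frac12-\frac2p,\qquad\varepsilon=\left|\frac{P_{q+1}^{(\alpha+n,\beta+n)}(t)}{P_{q+1}^{(\alpha+n,\beta+n)}(0)}\right|,\qquad\ell_m(\sigma)=\begin{cases}1,&\sigma<0,\\(\log m)^{1/p'},&\sigma=0,\\m^\sigma,&\sigma>0.\end{cases}$$
Thus $\varepsilon=1$ without delay, and $\varepsilon=0$ at the smallest root $t=\theta_{q+1}$. Let $k_m(z)=(4m^2)^{-n-1}Q(z/4m^2)$, extended by zero, so that $E=(4m^2)^\nu\|k_m\|_{p'}$. Its limit will be the differentiated Bessel kernel
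$$k_{\beta,\xi}(z)=\frac{z^\beta}2\,\frac{\partial^n}{\partial\xi^n}\,\frac{j_\beta(\xi)\,zj_{\beta+1}(z)-\xi j_{\beta+1}(\xi)\,j_\beta(z)}{z-\xi}.\tag{6}$$

**Lemma 5.** *Fix $\alpha,\beta>1/p-1$. Let $m\to\infty$ and put $\zeta=4m^2t$.*

*(i) If $\zeta$ is bounded, then $\|k_m\|_{p'}\asymp\ell_m(\sigma-1)+\varepsilon\ell_m(\sigma)$.*

*(ii) If $\zeta\to\xi<\infty$, then $k_m\to k_{\beta,\xi}$ locally uniformly on $]0,\infty[$. The convergence holds in $L^{p'}$ provided that*
$$\sigma<0,\qquad\text{or}\qquad\sigma<1\ \text{ and }\ \varepsilon\ell_m(\sigma)\to0.\tag{7}$$

*(iii) If $p=\infty$ and $\zeta\to\infty$, then $Et^{n/2}/m^n\to\infty$.*

*Proof.* Write $u=z/4m^2=\sin^2(\vartheta/2)$, and put
$$U(z)=(-1)^m(2m)^{-\beta}P_m^{(\alpha,\beta)}(u),\qquad V(z)=(-1)^{m-1}(2m)^{-\beta-1}zP_{m-1}^{(\alpha,\beta+1)}(u).$$
We use three facts from [19, Theorems 8.1.1, 8.21.13, 7.32.2].

(a) $U\to j_\beta$ and $V\to zj_{\beta+1}$ locally uniformly in $\mathbb C$.

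(b) Let $\Omega=(m+\frac{\alpha+\beta+1}2)\vartheta-\frac\pi2(\beta+\frac12)$ and $A(z)=\sqrt{2/\pi}\,z^{-\beta/2-1/4}(1-u)^{-\alpha/2-1/4}$. For $1\le z\le3m^2$,
$$U=A\,\big(\cos\Omega+\mathcal O(z^{-1/2})\big),\qquad V=A\sqrt z\,\big(\sin(\Omega-\vartheta/2)+\mathcal O(z^{-1/2})\big).$$

(c) $|P_m^{(\alpha,\beta)}(u)|\le Cm^{-1/2}(u+m^{-2})^{-\beta/2-1/4}(1-u+m^{-2})^{-\alpha/2-1/4}$ on $[0,1]$.

The function $V$ is a combination of $\varphi_{m-1}(u)$ and $\varphi_m(u)$. So the Christoffel–Darboux formula reads
$$k_m(z)=c_mz^\beta(1-u)^\alpha\,\frac{\partial^n}{\partial\zeta^n}\,\frac{U(\zeta)V(z)-V(\zeta)U(z)}{z-\zeta}.\tag{8}$$
Here $c_m\to\frac12$, as follows from $\sum_{k<m}\varphi_k(0)^2\sim m^{2\beta+2}/(\Gamma(\beta+1)\Gamma(\beta+2))$.

Let $\zeta$ be bounded, and let $Z$ be large and fixed. By (a), $|k_m|\le Cz^\beta$ on $]0,Z]$, and the local convergence in (ii) holds. For $z\ge Z$, the derivative in (8) equals
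$$\frac{V(z)}z\big(U^{(n)}(\zeta)+\mathcal O(1/z)\big)-\frac{U(z)}z\big(V^{(n)}(\zeta)+\mathcal O(1/z)\big).\tag{9}$$We have $|U^{(n)}(\zeta)|\asymp\varepsilon$. The limits of $U^{(n)}$ and $V^{(n)}$ are $j_\beta^{(n)}$ and $-2(zj_\beta^{(n+1)}+nj_\beta^{(n)})$. They have no common zero, since the zeros of $j_{\beta+n}$ are simple and nonzero. Hence $\varepsilon+|V^{(n)}(\zeta)|\asymp1$.

By (b) and (9), on $[Z,2m^2]$ the function $|k_m|$ is comparable to
$$z^{\beta/2-5/4}\,\Big|U^{(n)}(\zeta)\sqrt z\,\sin(\Omega-\vartheta/2)-V^{(n)}(\zeta)\cos\Omega+\mathcal O(\varepsilon+z^{-1/2})\Big|.$$
As $\vartheta\le\pi/2$, the two sinusoids combine into one of amplitude $\asymp1+\varepsilon\sqrt z$. The remainder, and the variation of the coefficients over a period of $\Omega$, are $\mathcal O(z^{-1/2})$ times this amplitude. Integrating period by period gives
$$\|k_m\|_{L^{p'}[Z,2m^2]}\asymp\|z^{\beta/2-5/4}(1+\varepsilon\sqrt z)\|_{L^{p'}[Z,2m^2]}\asymp\ell_m(\sigma-1)+\varepsilon\ell_m(\sigma).$$

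On $[2m^2,4m^2]$, (c) and (9) give the same envelope multiplied by $(1-u)^{\min(\alpha,\,\alpha/2-1/4)}$. This factor belongs to $L^{p'}(du)$, because $\alpha>-1/p'$ and $p'\le2$. This interval therefore contributes $\mathcal O(m^{\sigma-1}+\varepsilon m^\sigma)$, which proves (i). Under (7), the same bounds give $\lim_{Z\to\infty}\limsup_m\|k_m\|_{L^{p'}[Z,\infty[}=0$, which proves (ii).

For (iii) we may pass to subsequences. Suppose first that $t\le1/2$. By (b), along a subsequence the functions
$$x\mapsto\zeta^{\beta/2+1/4}U(\zeta+x\sqrt\zeta),\qquad x\mapsto\zeta^{\beta/2-1/4}V(\zeta+x\sqrt\zeta)$$
converge locally uniformly to two independent sinusoids of the same frequency $\omega>0$. Their derivatives are locally bounded, by (c) applied to the derivatives of Jacobi polynomials. So the derivatives converge too. By (8), $\zeta^{(n+1)/2}k_m(\zeta+x\sqrt\zeta)$ tends to a nonzero multiple of the $n$th derivative of $\sin(\omega x)/x$, which is not integrable. Fatou's lemma gives $\zeta^{n/2}\|k_m\|_1\to\infty$, as required.

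If $t\ge1/2$, exchange $(\alpha,\beta,t)$ with $(\beta,\alpha,1-t)$. The preceding case, or (i), then gives $E/m^n\to\infty$. $\square$

**Theorem 1.** *Fix $n\ge1$, $2\le p\le\infty$ and $\alpha,\beta>1/p-1$. Let $N\to\infty$ with $N\le m=\mathcal O(N)$ and $t\in[0,1]$. Then $h^*\sim2Ng(m/N)$, and the following statements hold.*

*(i) If $t=\mathcal O(N^{-2})$, then*
$$\mathcal L_N\asymp\ell_N(\sigma-1)+\varepsilon\,\ell_N(\sigma).$$

*(ii) If $m/N\to\kappa$, $4m^2t\to\xi<\infty$ and (7) holds, then*
$$\mathcal L_N\longrightarrow r(\kappa)^\nu\,\frac{\|k_{\beta,\xi}\|_{p'}}{\Lambda_p(\xi/r(\kappa))}.$$

*(iii) If $p=\infty$ and $N^2t\to\infty$, then $\mathcal L_N\to\infty$.*

*Proof.* Since $\int Qu^n=n!$, we have $1\le E\le m^C$. Lemma 4 and (4) give $h^*\sim2Ng(m/N)$, so $4m^2/h^*\sim\lambda r(m/N)$.

If $m/N\to\kappa$ and $4m^2t\to\xi$, then $\lambda th^*\to\xi/r(\kappa)$. By (4), (5) and Proposition 1,
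$$\mathcal L_N\sim r(\kappa)^\nu\,\frac{(4m^2)^{-\nu}E}{\Lambda_p(\xi/r(\kappa))}.\tag{10}$$
Lemma 5 now gives (ii). Passing to subsequences, it also gives (i).

In case (iii), $\mathcal J(h^*)\asymp E/m^n$, and $\mathcal E_N(th^*)\le Ct^{-n/2}$ by Lemma 1(ii). Lemma 5(iii) completes the proof. $\square$

**Corollary 1.** *Fix $\alpha,\beta>1/p-1$ and let $q=N-n-1$. For $t=0$, the loss is bounded in $N$ if and only if $\beta<2/p-1/2$. For $t=\theta_{q+1}$, it is bounded if and only if $\beta<2/p+1/2$. The second statement also holds for $q=N-n-2$.*

*Proof.* By (a) and Hurwitz's theorem, $4m^2\theta_{q+1}$ tends to the first zero of $j_{\beta+n}$. Apply Theorem 1(i) with $\varepsilon=1$ or $\varepsilon=0$. For $q=N-n-2$, the kernels with $m=N-1$ and $m=N$ coincide. Apply Lemma 5 to the first and (10) to the second. $\square$

For $t=0$, the nonzero terms of $\sum_k\varphi_k^{(n)}(0)\varphi_k(0)$ all have the same sign. Hence $E=\infty$ when $\beta\le1/p-1$. Consequently, with fixed exponents and $q=\mathcal O(N)$, no delay-free estimator has a bounded loss for both $p=2$ and $p=\infty$. With the delay $\theta_{q+1}$, any $\alpha>-1/2$ and $|\beta|<1/2$ give a bounded loss for every $p\in[2,\infty]$.

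A bounded loss also yields optimal convergence rates for infinitely smooth signals.

**Corollary 2.** *Let $p=\infty$, $\alpha>-1$ and $-1<\beta<-1/2$. Consider the signals with $|f^{(k)}|\le M_k\in\,]0,\infty]$ for all $k>n$. Suppose that $\omega=\inf_{k>n}k(M_k/\delta)^{1/k}$ is positive and finite. Then every delay-free estimator has worst-case error at least $\delta\omega^nn!/(2n)!$. A Jacobi estimator with suitable $q$ and $h$ has error at most $C(n,\alpha,\beta)\,\delta\omega^n$.*

*Proof.* The $k$th derivative of $\cos\sqrt z$ is a multiple of $j_{k-1/2}$, so it is bounded by $k!/(2k)!\le k^{-k}$. The two signals $f(x-u)=\pm\delta\cos\sqrt{\omega u}$ are therefore in the class, and both are compatible with zero data. This gives the lower bound. For the upper bound, let $N$ nearly attain the infimum, and apply Corollary 1 and Lemma 1(i). $\square$

We now let all the parameters of the delay-free estimator depend on $N$. Put
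$$I_p=\inf\{\|k_{\beta,0}\|_{p'}:\ 1/p-1<\beta<2/p-1/2\}.$$
For the other $\beta>-1$ this norm is infinite, because of the behaviour of (6) at $0$ or at $\infty$.

**Theorem 2.** *Fix $n\ge1$ and $2\le p\le\infty$, and let $t=0$. Then*
$$\lim_{N\to\infty}\ \inf_{\alpha,\beta>-1,\ q\ge0,\ h>0}\ \frac{\mathcal J(h)}{\mathcal E_N(0)}=r_*^\nu\,\frac{I_p}{\Lambda_p(0)}\ \ge\ r_*^\nu.$$
*Every sequence of parameters that attains this limit satisfies $q/N\to\kappa_*$, $\alpha=o(N)$ and $\beta=\mathcal O(1)$.*

*For $p=2$ the limit equals $r_*^{n+1/2}$. It is attained by $\alpha=\beta=0$, $q\sim\kappa_*N$, $h=h^*$, and every sequence that attains it has $\beta\to0$.*

*Proof.* Theorem 1(ii) bounds the upper limit by the stated value. For the lower limit, take any sequence of parameters with finite errors, and write $b=\beta+1$. The constants below do not depend on $\alpha$ or $m$.

*Step 1: the Mellin transform.* By the Beta integral, $\widehat Q(s)=\int_0^1Q(u)u^s\,du$ is $\Gamma(s+b)/\Gamma(s+m')$ times a polynomial of degree less than $m$. It equals $n!$ at $s=n$, and it vanishes at the other integers of $[0,m-1]$. Therefore
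$$\widehat Q(s)=\frac{(-1)^n\,\Gamma(n+m')}{\Gamma(m-n)\Gamma(n+b)}\cdot\frac{\Gamma(s+b)}{\Gamma(s+m')}\cdot\frac{(-s)_m}{n-s}.\tag{11}$$
Test the estimator on $u^{N+i\tau}/(1+i\tau)_N$, with $\tau$ from Lemma 3. Since $|\Gamma(x+i\tau)|/\Gamma(x)$ increases with $x$,
$$B\ge m^{-C}(m')^n\Big(\frac{N\Theta}{4mm'}\Big)^ND,\qquad D=\frac{(n+b)_{N-n}}{\Gamma(N)}\ge N^{-n}\max\Big(1,\frac bN\Big)^{N-n}.$$
Here $C$ is also independent of $\beta$. Write $E=(4mm')^\nu\tilde E$. In $B^\gamma E^{1-\gamma}$ the powers of $m'$ cancel, because $(N-n)\gamma=\nu(1-\gamma)$. So (4) gives
$$\mathcal J(h^*)\ge m^{-C/N}(N\Theta)^{N\gamma}D^\gamma\tilde E^{1-\gamma}.\tag{12}$$

*Step 2: the minimum of $\Theta$.* The second argument of $\Theta$ exceeds $-1/N$. At the cost of a factor $1+\mathcal O(1/N)$, we may assume that it is nonnegative. For $a\ge0$ and $\kappa\le1.4$,
$$2\,\partial_a\log\Theta>\frac1{\kappa+a}-\log\Big(1+\frac1{1+a}\Big)\ge\frac1{1.4+a}-\frac1{\sqrt{(1+a)(2+a)}}>0.$$
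For $a\ge0$ and $\kappa\ge1.4$, Jensen's inequality gives
$$\Theta\ge\frac{4\kappa(\kappa+a)}{\sqrt{e(\kappa-\frac12)(\kappa+a+\frac12)(a+\frac32)}}\ge\frac{2\kappa}{\sqrt{\kappa-\frac12}}\ge2\sqrt2>e=\Theta(1,0).$$
Hence $\Theta\ge8r_*/\pi$, and this value is approached only when $(\kappa,a)\to(\kappa_*,0)$. Also $\Theta\ge2\sqrt\kappa$, so $m\le N\Theta^2$, and (12) becomes
$$\mathcal J(h^*)\ge(N\Theta)^{\nu-C/N}D^\gamma\tilde E^{1-\gamma}.\tag{13}$$

*Step 3: the case $\beta\to\infty$.* The Hausdorff–Young inequality in the variable $\log u$ gives $\|\widehat Q(-1/p+i\,\cdot)\|_p\le CE$. Let $L=\sqrt{\min(b,N)}$, and take $s=-1/p+i\tau$ with $L\le\tau\le L+1$. In (11), write $(-s)_m=\Gamma(m-s)/\Gamma(-s)$. The product formula for $\Gamma$ and Stirling's formula give
$$|\Gamma(m-s)|\ge c\,\Gamma(m+1/p),\qquad|\Gamma(s+b)|\ge c\,\Gamma(b-1/p),$$
$$|\Gamma(s+m')|\le\Gamma(m'-1/p),\qquad|(n-s)\Gamma(-s)|\le Ce^{-L}.$$
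Thus $\tilde E\ge cb^{-\nu}e^L$, and $D^\gamma\tilde E^{1-\gamma}\ge c(L^{-2\nu}e^L)^{1-\gamma}\to\infty$. By (13) and Proposition 1, the loss tends to infinity.

*Step 4: the case $\beta\to\beta_0<\infty$.* Here we use $\liminf D^\gamma\ge1$. The coefficient of $u^{\beta+j}$ in $Q$ is the residue of (11) at $s=-b-j$. So the function $\tilde k(z)=(4mm')^{-n-1}Q(z/4mm')$, whose $L^{p'}$ norm is $\tilde E$, equals
$$\frac{(-1)^n}{4^{n+1}\Gamma(n+b)}\sum_{j\ge0}\varrho_j\frac{(-1)^j(z/4)^{\beta+j}}{j!\,\Gamma(b+j)(n+b+j)},\tag{14}$$
where
$$\varrho_j=\frac{\Gamma(n+m')\Gamma(m+b+j)}{\Gamma(m'-b-j)\Gamma(m-n)(mm')^{n+b+j}}.$$
Each $\varrho_j$ tends to $1$, and $|\varrho_{j+1}|\le(1+C(j+1)/m)^2|\varrho_j|$. On a fixed interval $]0,Z]$, the tail of (14) is therefore dominated by a geometric series. Replacing every $\varrho_j$ by $1$ changes the sum by $o(1)z^\beta(b+z)$. Taking fixed exponents in Lemma 5(ii) shows that the resulting series is $k_{\beta,0}$.

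If $\beta_0>-1$, Fatou's lemma gives $\liminf\tilde E\ge\|k_{\beta_0,0}\|_{p'}\ge I_p$.

If $\beta_0=-1$, then $p=\infty$, since $E$ is finite. In this case $\int_0^Z|\tilde k-k_{\beta,0}|\to0$. By (6), $\int_Z^\infty|k_{\beta,0}|\le CZ^{-1/8}$ uniformly in $\beta\le-3/4$. So again $\liminf\tilde E\ge I_p$.

Together with (13) and Proposition 1, Steps 2–4 prove the limit formula and the necessary conditions on $q,\alpha,\beta$ for general $p$.

*Step 5: the inequality $I_p\ge\Lambda_p(0)$.* Fix $\alpha=0$ and $1/p-1<\beta<2/p-1/2$. Take $\Phi$ as in (2), $0<\eta<1-\sqrt{\rho_0}$ and $l=\lfloor\eta m\rfloor$. With $u=\sin^2(\vartheta/2)$, put
$$\Pi(u)=\Big(\frac{\sin(l\vartheta/2)}{l\sin(\vartheta/2)}\Big)^2\int_0^{\rho_0}\psi(\rho)\,P^{(0,0)}_{\lfloor m\sqrt\rho\rfloor}(1-u)\,d\rho.$$
This is a polynomial of degree less than $m$, so $\int Q\Pi=\Pi^{(n)}(0)$. The function $\Pi(z/4m^2)$ is $\mathcal O(1/(1+z))$ on $[0,4m^2]$. By (a), it tends locally uniformly in $\mathbb C$ to
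$$\Psi(z)=\Big(\frac{\sin(\eta\sqrt z/2)}{\eta\sqrt z/2}\Big)^2\Phi(z).$$
Hölder's inequality and Lemma 5(ii) give $|\Psi^{(n)}(0)|\le\|k_{\beta,0}\|_{p'}\|\Phi\|_p$. Now let $\eta\to0$.

*Step 6: the case $p=2$.* By (14),
$$k_{0,0}(z)=\frac{(-1)^n}{4^{n+1}n!}\int_0^1\rho^nj_0(\rho z)\,d\rho\in\mathcal B_2.$$
By Plancherel's formula, $\|k_{0,0}\|_2^2=\big(4^{2n+1}n!^2(2n+1)\big)^{-1}=k_{0,0}^{(n)}(0)$. Hence $\Lambda_2(0)\ge\|k_{0,0}\|_2\ge I_2$, and Step 5 gives equality throughout.

The Legendre kernel is the orthogonal projection of any square-integrable $Q$ onto the polynomials of degree less than $m$. Passing to the limit gives
$$\|k_{\beta,0}\|_2^2=\|k_{0,0}\|_2^2+\|k_{\beta,0}-k_{0,0}\|_2^2\qquad(|\beta|<1/2).$$
So Step 4 forces $\beta\to0$ along every optimal sequence. $\square$

## 4 Numerical Values

The numbers below are evaluated from the preceding formulas, with $t=0$. No simulation is involved.

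For $p=2$, the limiting losses of the Legendre estimator ($\alpha=\beta=0$) are as follows.

| Truncation order | $\lim h^*/N$ | loss | $n=1$ | $n=2$ | $n=3$ |
|---|---|---|---|---|---|
| $q=N-n-1$ | $4/e\approx1.472$ | $(\pi e/8)^{n+1/2}$ | 1.103 | 1.177 | 1.257 |
| $q\sim\kappa_*N$ | $2g(\kappa_*)\approx1.638$ | $r_*^{n+1/2}$ | 1.070 | 1.120 | 1.171 |

The same numbers apply to Gaussian white noise, when root mean square errors are compared with those of the best *linear* estimator. Indeed, for unit intensity, the least linear mean square error is [4]
$$\sup_{\delta>0}\frac{\mathcal E_N(0)^2\delta^{2-2\gamma}}{1+\delta^2}=\gamma^\gamma(1-\gamma)^{1-\gamma}\mathcal E_N(0)^2,$$
while the Jacobi estimator has $\min_h(B^2h^{2(N-n)}+E^2h^{-2\nu})=\gamma^\gamma(1-\gamma)^{1-\gamma}\mathcal J(h^*)^2$.

For $p=\infty$, Bernstein's inequality for the function $\Phi(v^2)$ gives $\Lambda_\infty(0)=n!/(2n)!$, attained by $\cos\sqrt z$. Take $n=1$ and let $\beta\to-1$. By (14), $k_{\beta,0}$ tends to a mass $-1/4$ at the origin plus the density $J_2(\sqrt z)/(4z)$, and the norms converge. Since $(J_1(v)/v)'=-J_2(v)/v$,
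$$\frac{I_\infty}{\Lambda_\infty(0)}\le1+2\sum_{k\ge1}\frac{|J_1(v_k)|}{v_k}<1.53,$$
where the $v_k$ are the positive zeros of $J_2$. We used the classical bounds $v_k>5.13+(k-1)\pi$ and $|J_1(v_k)|=|J_2'(v_k)|\le\sqrt{2/(\pi v_k)}$. So for the first derivative under bounded noise, the best limiting loss lies between $1.046$ and $1.61$. By contrast, the loss of the Legendre estimator with $q=N-2$ grows like $\sqrt N$.

Finally, consider the window recommended in [9] for $p=\infty$, $m=N$ and fixed exponents. It is obtained by replacing $B$ with $\frac1{N!}\int_0^1u^N|Q|$. By (11), this integral is at least $|\widehat Q(N^2)|\ge N^{-C}$, and it is at most $E\le N^C$. That window is therefore asymptotic to $N/e$, whereas $h^*\sim4N/e$. Using $h^*$ instead divides the worst-case error by a factor that tends to $4^n$.
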